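\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE \bf Short Proofs for Hybrid-Gain Control\\ with Prescribed Transient Performance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives shorter proofs of the two convergence theorems of Shivam, Kumari and Fontes on hybrid-gain control with prescribed performance. The hypotheses are unchanged: a scalar first- or second-order plant with known nominal dynamics, an unsaturated input, an initial error inside the funnel, and a switching gain that exceeds the bound on the matched disturbance. Both theorems are obtained by writing the closed loop in the normalised error and multiplying it by the switching variable, so the dynamics of the transformed error are never derived. In first order, this yields funnel invariance, finite-time convergence and a smaller reaching-time bound, which stays finite at the funnel boundary. In second order, it yields funnel invariance and the original exponential estimate in one chain of inequalities. The inequality on the transformation that this chain uses is shown to be necessary for the estimate.
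\end{abstract}

\section{Introduction}
Sliding-mode control removes the effect of a bounded matched disturbance by opposing it with a larger switching term. Its basic argument is short: the product of the switching variable and its derivative is negative, which forces that variable to zero~\cite{Utkin1977}. When the error must also remain in a shrinking envelope, the controller often contains a nonlinear transformation that is singular on the boundary. Analysing the loop in the transformed coordinate then introduces a state-dependent factor that has to be carried through the proof.

Such envelopes are the subject of funnel control~\cite{Ilchmann2002} and prescribed-performance control (PPC)~\cite{Bechlioulis2008,Bechlioulis2014}. PPC has been combined with discontinuous feedback~\cite{Verginis2021} and with integrated sign feedback~\cite{Gkesoulis2026} to obtain convergence to zero. The closest work is that of Shivam, Kumari and Fontes~\cite{Shivam2026}, who pair an error-function transformation with a hybrid gain. They establish funnel invariance, with finite-time convergence in first order and exponential convergence in second order. Their proofs, the only earlier ones known to the present author, are carried out in the transformed coordinate. Their Remark~1 notes that, for the single integrator, invariance can be read from the normalised error, but it attributes the reaching-time bound to the transformation.

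This paper shows that the normalised error suffices for both theorems in full. The controllers and the second-order Lyapunov function are those of~\cite{Shivam2026}. The tools are classical: the reaching condition~\cite{Utkin1977}, a dissipation inequality~\cite{Willems1972}, and continuation from a compact set in normalised coordinates, as in~\cite{Bechlioulis2014,Gkesoulis2026}. Under the hypotheses of~\cite{Shivam2026}, the contributions are:
\begin{enumerate}
\item A proof of the first-order theorem in which one inequality gives invariance, finite-time arrival and rest at the origin, with an improved reaching-time bound.
\item A proof of the second-order theorem by the same multiplication, with no transformed cascade and no estimates of the velocity or the control.
\item A necessary and sufficient condition on the transformation for the second-order decay estimate.
\end{enumerate}

Section~\ref{sec:problem} states the problem and Section~\ref{sec:analysis} contains the proofs. Section~\ref{sec:comparison} compares them with the original arguments, and Section~\ref{sec:conclusion} concludes.

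\section{Problem Formulation}\label{sec:problem}
The plants studied in~\cite{Shivam2026} are
\begin{align}
\dot x&=f_1(x,t)+g_1(x,t)u+d_1(t),\label{eq:plant1}\\
\ddot x&=f_2(x,\dot x,t)+g_2(x,\dot x,t)u+d_2(t),\label{eq:plant2}
\end{align}
with error $x\in\mathbb R$ and unsaturated input $u\in\mathbb R$. The funnel is the region $|x|<\rho(t)$, where
\begin{equation}\label{eq:rho}
\rho(t)=(\rho_0-\rho_\infty)e^{-\lambda t}+\rho_\infty,
\end{equation}
with $\rho_0>\rho_\infty>0$ and $\lambda>0$.

\begin{assumption}
Inside the funnel, $f_i$ and $g_i$ are known, continuous in time and locally Lipschitz in the state, and $|g_i|\ge g_{i,\min}>0$. The state is measured. The disturbance $d_i$ is measurable, with $|d_i|\le D_i$ almost everywhere (a.e.).
\end{assumption}

\begin{assumption}
The error starts inside the funnel, $|x(0)|<\rho_0$. For \eqref{eq:plant2}, $\dot x(0)\in\mathbb R$ is arbitrary.
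\end{assumption}

\emph{Analysis problem:} For the feedback laws of~\cite{Shivam2026}, show that solutions (i) exist for all $t\ge0$, (ii) remain in the funnel, and (iii) converge at least at the rates stated there.

\section{Prescribed-Performance-Aware Closed-Loop Analysis}\label{sec:analysis}
The facts common to both plants are collected first, and each plant is then treated in turn.

\subsection{Normalised error and hybrid gain}
Inside the funnel, set
\begin{equation}\label{eq:transform}
y=\frac{x}{\rho},\qquad \xi=\varphi(y),\qquad \chi=\frac{\varphi'(y)}{\rho},
\end{equation}
where $\varphi=\erf^{-1}$. The slope $\varphi'(y)=\frac{\sqrt\pi}{2}e^{\xi^2}$ increases with $|y|$. By the mean value theorem, $\xi=my$ for some $m$ with $\frac{\sqrt\pi}{2}\le m\le\varphi'(y)$. Hence
\begin{equation}\label{eq:chord}
|y|\le\frac{2}{\sqrt\pi}|\xi|,\qquad \xi^2\le\varphi'(y)\,y\,\xi .
\end{equation}

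The hybrid gain is
\begin{equation}\label{eq:gain}
G(r)=\begin{cases}
k_d+ar^\gamma+br^\alpha,&0\le r\le\varepsilon,\\
k_0+k_1\dfrac{r^\gamma}{\varepsilon_0^\gamma+r^\gamma},&r>\varepsilon.
\end{cases}
\end{equation}
Its parameters are positive, satisfy $\gamma<1<\alpha$ and $\varepsilon\le\varepsilon_0$, and are matched so that $G$ is continuous. Only continuity and the bound $G\ge\underline G:=\min\{k_d,k_0\}$ are used below. With $\delta_i=\underline G-D_i$, for a.e.\ $t$,
\begin{equation}\label{eq:switch}
s\,\big[d_i(t)-G(r)\sgn(s)\big]\le-\delta_i|s|
\end{equation}
for all $s\in\mathbb R$ and $r\ge0$, whatever value is given to $\sgn(0)$.

Solutions are taken in the Filippov sense. For the loops below, they are locally absolutely continuous and satisfy the equations a.e., with $\sgn(0)$ ranging over $[-1,1]$. The only result quoted is the standard existence and continuation theorem~\cite[\S7]{Filippov1988}, which is also implicit in~\cite{Shivam2026}:

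\smallskip
\noindent\textbf{(F)} \emph{Let $\Omega\subset\mathbb R^n$ be open, and let $h:[0,\infty)\times\Omega\to\mathbb R^n$ be measurable and essentially bounded on compact sets. Then $\dot p=h(t,p)$ has a maximal Filippov solution from each $p(0)\in\Omega$. Any maximal solution that stays in a compact subset of $\Omega$ is defined on $[0,\infty)$.}
\smallskip

The changes of state used below are linear, invertible and smooth in $t$, so they preserve Filippov solutions.

\subsection{First-order system}
The control law of~\cite{Shivam2026} is
\begin{equation}\label{eq:u1}
u=\frac{-f_1+\dot\rho\,y-G(|\xi|)\sgn(\xi)}{g_1}.
\end{equation}
Since $\dot x=\dot\rho y+\rho\dot y$ and $\xi$ has the sign of $y$, the closed loop is
\begin{equation}\label{eq:loop1}
\rho\dot y=d_1-G(|\xi|)\sgn(y).
\end{equation}
Statement (F) applies to the state $y$ on $\Omega=(-1,1)$.

\begin{theorem}\label{th:first}
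Let Assumptions 1--2 hold and $\underline G>D_1$. Then the loop \eqref{eq:plant1}, \eqref{eq:u1} has a solution, and every maximal solution is global and satisfies
\begin{equation}\label{eq:margin1}
\frac{|x(t)|}{\rho(t)}\le\erf(|\xi(0)|)<1,\qquad t\ge0.
\end{equation}
Moreover, $x(t)=0$ for all $t\ge T_1$, where
\begin{equation}\label{eq:time}
T_1\le\frac{|x(0)|}{\delta_1}\le\frac{2\rho_0|\xi(0)|}{\sqrt\pi\,\delta_1}.
\end{equation}
\end{theorem}

\begin{proof}
Multiplying \eqref{eq:loop1} by $y$ and using \eqref{eq:switch} gives
\begin{equation}\label{eq:power1}
\rho\,y\dot y\le-\delta_1|y|\qquad\text{a.e.}
\end{equation}
Thus $y^2$ is nonincreasing. This gives \eqref{eq:margin1}, global existence by (F), and the fact that $y$ cannot leave zero. If $y(t)\ne0$, then $y$ does not vanish on $[0,t]$. Dividing \eqref{eq:power1} by $\rho|y|$ and integrating, with $\rho\le\rho_0$, yields
\[
0<|y(t)|\le|y(0)|-\delta_1t/\rho_0 .
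\]
Hence $t<|x(0)|/\delta_1$, which proves the first bound in \eqref{eq:time}. The second follows from \eqref{eq:chord}.
\end{proof}

\begin{remark}
The last expression in \eqref{eq:time} is the bound of \cite[Theorem~1]{Shivam2026}. It diverges as $|x(0)|\to\rho_0$, whereas the middle one stays below $\rho_0/\delta_1$. Keeping $\rho$ under the integral gives $\delta_1\int_0^{T_1}dt/\rho\le|y(0)|$ for the first arrival time. By \eqref{eq:rho}, this reads
\begin{equation}\label{eq:logtime}
T_1\le\frac1\lambda\ln\!\Big[1+\frac{\rho_0}{\rho_\infty}\big(e^{\lambda\rho_\infty|y(0)|/\delta_1}-1\big)\Big].
\end{equation}
\end{remark}

\subsection{Second-order system}
For $k>0$, let $v=(\dot\rho/\rho-k)x$ and $z=\dot x-v$. The control law of~\cite{Shivam2026} is
\begin{equation}\label{eq:u2}
u=\frac{-f_2+\dot v-\chi\xi-kz-G(|z|)\sgn(z)}{g_2}.
\end{equation}
Substituting $x=\rho y$ into $z$, and \eqref{eq:u2} into \eqref{eq:plant2}, gives
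\begin{align}
\rho(\dot y+ky)&=z,\label{eq:z}\\
\dot z+kz+\chi\xi&=w,\qquad w:=d_2-G(|z|)\sgn(z).\label{eq:loop2}
\end{align}
Statement (F) applies to the state $(y,z)$ on $\Omega=(-1,1)\times\mathbb R$.

\begin{theorem}\label{th:second}
Let Assumptions 1--2 hold, $\underline G>D_2$ and $k>0$. Then the loop \eqref{eq:plant2}, \eqref{eq:u2} has a solution, and every maximal solution is global and satisfies $|x(t)|<\rho(t)$ and
\begin{equation}\label{eq:decay}
V_2(t)\le V_2(0)e^{-2kt},\qquad V_2=\tfrac12(\xi^2+z^2),
\end{equation}
for all $t\ge0$. In particular, $\xi$, $z$ and $x$ tend to zero exponentially.
\end{theorem}

\begin{proof}
Multiply \eqref{eq:loop2} by $z$. Using \eqref{eq:switch}, \eqref{eq:z} and \eqref{eq:chord} in turn gives, a.e.,
\begin{equation}\label{eq:power2}
\begin{split}
0\ge zw&=z(\dot z+kz)+\xi\varphi'(y)(\dot y+ky)\\
&\ge z(\dot z+kz)+\xi(\dot\xi+k\xi)=\dot V_2+2kV_2 .
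\end{split}
\end{equation}
Thus $e^{2kt}V_2$ is nonincreasing, which gives \eqref{eq:decay} on the interval of existence. With $M=\sqrt{2V_2(0)}$, the state stays in the compact set $|y|\le\erf(M)<1$, $|z|\le M$. The solution therefore remains in the funnel and is global by (F). Finally, \eqref{eq:chord} gives $|x|\le2\rho_0|\xi|/\sqrt\pi$, so $x$ also decays exponentially.
\end{proof}

The next result is not needed for either theorem. It shows that the second inequality in \eqref{eq:chord} cannot be weakened.

\begin{prop}[Transformation requirement]\label{prop:necessary}
In \eqref{eq:transform} and \eqref{eq:u2}, let $\varphi:(-1,1)\to\mathbb R$ be any increasing $C^1$ diffeomorphism with $\varphi(0)=0$, and keep the other hypotheses of Theorem~\ref{th:second}. Then \eqref{eq:decay} holds for all solutions starting in the funnel if and only if
\[
E(y):=y\varphi(y)\varphi'(y)-\varphi(y)^2\ge0\quad\text{on }(-1,1).
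\]
\end{prop}

\begin{proof}
The equalities in \eqref{eq:power2} give $\dot V_2+2kV_2=zw-kE(y)$ a.e. If $E\ge0$, then \eqref{eq:decay} follows as before, since the sublevel sets of $V_2$ are compact in $\Omega$. Conversely, start from $(y,z)=(y_0,0)$. As $w$ is essentially bounded near $t=0$ and $z(t)\to0$ when $t\downarrow0$, the function $e^{2kt}V_2$ has right derivative $-kE(y_0)$ at zero. By \eqref{eq:decay}, this derivative is nonpositive.
\end{proof}

\section{Comparative Study}\label{sec:comparison}
This section records which steps of~\cite{Shivam2026} have been removed. The controllers are unchanged, so no new simulations are reported.

\subsection{First-order system}
The original proof derives the dynamics of $\xi$, bounds $\chi$ from below, and estimates $|\xi|$ away from zero. It then bounds the feedback terms to continue the solution, and uses an equivalent-control argument at the origin. Inequality \eqref{eq:power1} replaces these steps. It is valid at $y=0$, so it shows directly that every solution rests there after arrival. The form of $\varphi$ matters only when the conclusions are restated in terms of $\xi(0)$.

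The shorter argument is also sharper. The example in~\cite{Shivam2026} has $(\rho_0,\rho_\infty,\lambda)=(4,0.05,4)$, $x(0)=3.5$ and $\delta_1=0.6-0.25=0.35$. The original bound evaluates to about $14.0$~s, the first bound in \eqref{eq:time} to $10$~s, and \eqref{eq:logtime} to about $0.99$~s.

\subsection{Second-order system}
The original proof derives a cascade for $(\xi,z)$ and expands $\dot V_2$ along it for $z\ne0$. It obtains the second inequality in \eqref{eq:chord}, in the form $\chi\xi x\ge\xi^2$, from an integral estimate and symmetry. It then returns to the plant variables and bounds $x$, $\dot x$ and $u$ to continue the solution.

In \eqref{eq:power2}, the factor $\rho$ cancels in the product $\chi z$, and no cascade or cross terms appear. The mean value theorem covers both signs of $y$, and \eqref{eq:switch} covers $z=0$. Continuation is immediate because \eqref{eq:z}--\eqref{eq:loop2} contain neither $f_2$ nor $g_2$.

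The second-order proof thus shortens the energy argument of~\cite{Shivam2026} and retains two of its ingredients. One is $V_2$, which is part of the statement. The other is the inequality $E\ge0$, which the statement forces by Proposition~\ref{prop:necessary}. Inequalities of this type were used earlier in PPC for logarithmic transformations; see, e.g.,~\cite{Karayiannidis2012}.

\section{Conclusions}\label{sec:conclusion}
Both convergence theorems of~\cite{Shivam2026} were proved under their original hypotheses by multiplying the normalised closed loop by its switching variable. Beyond elementary calculus, only Filippov's existence and continuation theorem was needed. The first-order reaching-time bound was improved, and the condition on the transformation that gives the second-order estimate was shown to be exact. These results concern the ideal feedback laws, and actuator saturation was not considered.

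\begin{thebibliography}{10}

\bibitem{Utkin1977}
V.~I. Utkin. Variable structure systems with sliding modes. \emph{IEEE Transactions on Automatic Control}, 22(2):212--222, 1977.

\bibitem{Ilchmann2002}
A.~Ilchmann, E.~P. Ryan, and C.~J. Sangwin. Tracking with prescribed transient behaviour. \emph{ESAIM: Control, Optimisation and Calculus of Variations}, 7:471--493, 2002.

\bibitem{Bechlioulis2008}
C.~P. Bechlioulis and G.~A. Rovithakis. Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance. \emph{IEEE Transactions on Automatic Control}, 53(9):2090--2099, 2008.

\bibitem{Bechlioulis2014}
C.~P. Bechlioulis and G.~A. Rovithakis. A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems. \emph{Automatica}, 50(4):1217--1226, 2014.

\bibitem{Verginis2021}
C.~K. Verginis and D.~V. Dimarogonas. Asymptotic tracking of second-order nonsmooth feedback stabilizable unknown systems with prescribed transient response. \emph{IEEE Transactions on Automatic Control}, 66(7):3296--3302, 2021.

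\bibitem{Gkesoulis2026}
A.~K. Gkesoulis, C.~K. Verginis, G.~C. Karras, and C.~P. Bechlioulis. Integrating prescribed performance and RISE control for asymptotic tracking of uncertain high-order nonlinear systems. arXiv:2610.04465, 2026.

\bibitem{Shivam2026}
A.~Shivam, K.~Kumari, and F.~A.~C.~C. Fontes. Robust hybrid-gain control with prescribed transient performance. arXiv:2602.14382, 2026.

\bibitem{Willems1972}
J.~C. Willems. Dissipative dynamical systems, Part I: General theory. \emph{Archive for Rational Mechanics and Analysis}, 45:321--351, 1972.

\bibitem{Filippov1988}
A.~F. Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, Dordrecht, 1988.

\bibitem{Karayiannidis2012}
Y.~Karayiannidis and Z.~Doulgeri. Model-free robot joint position regulation and tracking with prescribed performance guarantees. \emph{Robotics and Autonomous Systems}, 60(2):214--226, 2012.

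\end{thebibliography}

\end{document}
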